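# A Short Proof of Label Preservation and Risk Calibration for k-Means Clustering of Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Kim [2026] proved that clustering persistence landscapes is a faithful surrogate for clustering persistence diagrams in two senses: (i) under margin conditions the nearest-center labels agree, and (ii) under a local lower Lipschitz bound the landscape objective controls the diagram-space excess risk. We derive both guarantees from one elementary inequality, by treating a margin as a negative optimization error. Applied to the $K$ labels of a diagram, the inequality gives the uniform and pointwise label theorems together. Applied to the candidate sets of centers, it gives the population and empirical excess-risk bounds together. Each application takes a few lines, keeps the original constants, and needs weaker hypotheses.

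## 1 INTRODUCTION

Persistence diagrams record the topological features of a data set across scales. They are expensive to average [Turner et al., 2014], so a common way to cluster them is to pass to persistence landscapes [Bubenik, 2015] and run k-means on the resulting functions. The landscape map does not increase distances, but it can shrink them by an arbitrarily large factor [Bubenik, 2018, Ayhan and Needham, 2025]. Some hypothesis is therefore needed before a clustering of landscapes can be read as a clustering of diagrams.

Lee and Kim [2026] supplied such hypotheses. We refer to their numbered statements as LK-4.1, LK-4.2, and so on. Their main result has two halves. The first is *label preservation*, under either uniform (LK-4.1) or pointwise (LK-4.2) margin conditions. The second is *risk calibration* (LK-4.4 and LK-4.5), which leads to an excess-risk bound for approximate empirical minimizers (LK-4.6). Their proofs, the only ones we know of, are elementary. However, they develop the two halves separately and use different arguments for the two kinds of ratio margin.

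We give one argument for both halves. In each, a choice is made by minimizing a computable objective. That objective is close to a landscape objective, which in turn lies below a diagram objective. An approximate minimizer may lose to a competitor by a small amount, whereas a label with a margin beats every competitor by a definite amount. The same inequality covers both cases, and only the sign of its error term changes.

The ingredients are not new. The inequality is the classical comparison behind empirical risk minimization, due to Vapnik and Chervonenkis [see Devroye et al., 1996, Lemma 8.2], and Lee and Kim use it for LK-4.6. It is folklore that a nearest-center label survives a perturbation smaller than half its margin; see Sabit and Anjum [2026] for a recent statement, and Majhi et al. [2026] for a related certificate for embedded diagrams. Transferring approximate minimizers between comparable costs is standard in dimension reduction for k-means [Boutsidis et al., 2010, Cohen et al., 2015]. Li and Cao [2026] also relate margins to optimization error, in order to bound the misclassification rate of a near-optimal clustering. Our contribution is the reduction of Lee and Kim's theorems to a single comparison, together with a margin condition that contains both of theirs. No result from their paper or elsewhere is assumed.

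## 2 PRELIMINARIES

**Persistence Diagrams.** A *persistence diagram* is a finite multiset of points $p=(p_1,p_2)\in\mathbb R^2$ with $p_1<p_2$. The set of all diagrams is denoted by $\mathcal D$.

**Bottleneck Distance.** A *matching* of two diagrams pairs each point of either diagram with a point of the other or with a point of the diagonal $\{p_1=p_2\}$, using each diagram point exactly once. Its cost is the largest $\ell^\infty$ distance within a pair. The *bottleneck distance* $d_B$ is the infimum of the costs.

**Persistence Landscapes.** Let $\mathrm{tri}_p(t)=\max\{0,\min\{t-p_1,\,p_2-t\}\}$. The $j$-th *landscape* $\Lambda_j(D)(t)$ is the $j$-th largest of the numbers $\mathrm{tri}_p(t)$, $p\in D$, where the list is padded with zeros. Fix $J\ge1$ and put $\Lambda=(\Lambda_1,\dots,\Lambda_J)$. On $J$-tuples of bounded functions we use the same norm as Lee and Kim, $\|\lambda\|=\frac1J\sum_{j=1}^J\|\lambda_j\|_\infty$.

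The only fact about landscapes that we need is their stability [Bubenik, 2015]:

$$
\|\Lambda_j(D)-\Lambda_j(D')\|_\infty\le d_B(D,D')\ \text{ for all } j,\qquad\text{hence}\qquad \|\Lambda(D)-\Lambda(D')\|\le d_B(D,D'). \tag{1}
$$

Elementary proofs of (1) are known [e.g., Chung and Lawson, 2019]. Appendix A includes one for completeness.

## 3 SETUP AND NOTATIONS

Let $C=(c_1,\dots,c_K)$ be diagram centers and $M=(\mu_1,\dots,\mu_K)$ landscape centers. Each $\mu_k$ is a $J$-tuple of bounded functions, which need not come from a diagram. Let $S=\{D_1,\dots,D_n\}$ be a sample of diagrams.

**Distances and Labels.** For a diagram $D$ and $k\in[K]=\{1,\dots,K\}$, write

$$
d_k=d_B(D,c_k),\qquad \ell_k=\|\Lambda(D)-\Lambda(c_k)\|,\qquad m_k=\|\Lambda(D)-\mu_k\|,\qquad \tau_k=\|\Lambda(c_k)-\mu_k\|.
$$

Let $a$, $b$ and $u$ be the indices that minimize $d_k$, $\ell_k$ and $m_k$, respectively, under any fixed tie-breaking rule. In the notation of Lee and Kim,

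$$
a=\pi(D\mid C),\qquad b=\pi(\Lambda(D)\mid\Lambda(C)),\qquad u=\pi(\Lambda(D)\mid M).
$$

**Risk.** Let $P$ be a law on $\mathcal D$ with $d_B$-bounded support, and let $\rho:\mathbb R_+\to\mathbb R_+$ be nondecreasing. With $D\sim P$, the population risks are

$$
R_{\mathcal D}(C)=\mathbb E\,\rho(d_a),\qquad R_\Lambda(C)=\mathbb E\,\rho(\ell_b).
$$

Here $R_\Lambda(C)$ abbreviates their $R_\Lambda(\Lambda(C))$. The empirical risks $\widehat R_{\mathcal D}$ and $\widehat R_\Lambda$ are the corresponding averages over $D\in S$.

**Optimal Risks.** Let $\mathcal C_K$ be the class of all choices of $K$ centers in $\mathrm{supp}(P)$. Put $R_{\mathcal D}^*=\inf_{\mathcal C_K}R_{\mathcal D}$ and $R_\Lambda^*=\inf_{\mathcal C_K}R_\Lambda$. These infima need not be attained.

## 4 THEORETICAL PROPERTIES

We begin with the comparison inequality. Section 4.1 applies it to labels and Section 4.2 to risks. Section 4.3 describes which steps of the original proof are no longer needed. All proofs are in Appendix A.

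**Lemma 4.1** (Comparison)**.** *Let $f,g,h,e$ be real functions on a set $X$ with $g\le f$ and $|g-h|\le e$. Then, for all $x,y\in X$,*

$$
g(x)-s(x,y)\ \le\ g(y)\ \le\ f(y),\qquad\text{where}\quad s(x,y):=h(x)-h(y)+e(x)+e(y). \tag{2}
$$

One should think of $x$ as the choice made by minimizing $h$, and of $y$ as a competitor. The two applications are as follows, where $\varepsilon$ is an optimization error and $\Gamma$ bounds the estimation error.

| | $X$ | $f$ | $g$ | $h$ | $e$ | bound on $s$ |
|---|---|---|---|---|---|---|
| Labels | $[K]$ | $d_k$ | $\ell_k$ | $m_k$ | $\tau_k$ | $s<0$ for $y\ne x$ |
| Risk | $\mathcal C_K$ | $R_{\mathcal D}$ | $R_\Lambda$ | $\widehat R_\Lambda$ or $R_\Lambda$ | $\Gamma$ | $s\le\varepsilon+2\Gamma$ |

### 4.1 LABEL PRESERVATION

Label agreement concerns one diagram at a time, so we state the hypothesis for a single $D$.

**Assumption 1** (Margin conditions at $D$)**.**

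1. *$m_k-m_u>\tau_u+\tau_k$ for all $k\ne u$.*
2. *There is an $\alpha\in[0,1]$ such that $\alpha d_b\le\ell_b$, and $d_a\le\max\{\alpha d_k,\ \ell_k\}$ for all $k\ne a$.*

**Theorem 4.2** (Label preservation)**.** *Under Assumption 1, $a=b=u$.*

The two entries of the maximum account for the two label theorems of Lee and Kim.

**Corollary 4.3** (Uniform and pointwise margins; LK-4.1 and LK-4.2)**.** *Suppose that one of the following holds, with all denominators nonzero.*

1. *There is an $\alpha_n\in(0,1]$ such that every $D\in S$ satisfies*
$$
\alpha_n\le\frac{\ell_b}{d_b},\qquad \frac{d_k}{d_a}>\frac1{\alpha_n}\quad(k\ne a),\qquad m_k-m_u>2\max_{k'}\tau_{k'}\quad(k\ne u).
$$
2. *Every $D\in S$ satisfies*
$$
\frac{d_k}{d_a}>\Big(\frac{\ell_k}{d_k}\Big)^{-1}\quad(k\ne a),\qquad m_k-m_u>\tau_u+\tau_k\quad(k\ne u).
$$

*Then $\pi(D\mid C)=\pi(\Lambda(D)\mid\Lambda(C))=\pi(\Lambda(D)\mid M)$ for every $D\in S$.*

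Theorem 4.2 is slightly stronger than this corollary, since it permits equality in the ratio margins and permits zero distances. The latter matters for the snapping step of LK-4.3, which takes $c_k$ to be the sample diagram whose landscape is nearest to $\mu_k$. Some sample diagrams are then centers themselves, and their ratios $d_k/d_a$ are undefined. For these diagrams $d_a=0$, so the second part of Assumption 1 holds automatically with $\alpha=0$.

### 4.2 CONTROLLING DIAGRAM-SPACE RISK

For the risk bounds, we drop the margins and keep only the lower bound at the landscape label.

**Assumption 2** (Local lower bound at $C$)**.** *For a given $\alpha\in(0,1]$, every $D\in\mathrm{supp}(P)$ satisfies $\alpha d_b\le\ell_b$.*

This is the local bi-Lipschitz condition of Lee and Kim, whose upper half is automatic by (1). We need it only at the centers being evaluated.

**Theorem 4.4** (Risk calibration)**.** *Let $C\in\mathcal C_K$.*

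1. *For any nondecreasing $\rho$, we have $\widehat R_\Lambda(C)\le\widehat R_{\mathcal D}(C)$ and $R_\Lambda(C)\le R_{\mathcal D}(C)$.*

*Suppose further that $\rho(t)=t^q$ with $q\ge1$, and that Assumption 2 holds at $C$.*

2. *We have $R_{\mathcal D}(C)\le\alpha^{-q}R_\Lambda(C)$.*
3. *If $h:\mathcal C_K\to\mathbb R$ satisfies $h(C)\le\inf h+\varepsilon$ and $\sup|R_\Lambda-h|\le\Gamma$, then*
$$
R_{\mathcal D}(C)-R_{\mathcal D}^*\ \le\ \alpha^{-q}(\varepsilon+2\Gamma)+B,\qquad\text{where}\quad B:=(\alpha^{-q}-1)R_\Lambda^*. \tag{3}
$$

Part 1 is LK-4.4, and part 2 is the first assertion of LK-4.5. The two excess-risk bounds come from two choices of $h$.

**Corollary 4.5** (Population and empirical bounds; LK-4.5 and LK-4.6)**.** *Let $\rho(t)=t^q$ with $q\ge1$, and fix $\alpha\in(0,1]$.*

1. *If Assumption 2 holds at $C\in\mathcal C_K$, then*
$$
R_{\mathcal D}(C)-R_{\mathcal D}^*\le\alpha^{-q}\{R_\Lambda(C)-R_\Lambda^*\}+B .
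$$
2. *Let $S$ be a random sample, and let $\widehat C_n\in\mathcal C_K$ satisfy Assumption 2 and $\widehat R_\Lambda(\widehat C_n)\le\inf_{\mathcal C_K}\widehat R_\Lambda+\varepsilon_n$. Suppose that the event $\sup_{\mathcal C_K}|R_\Lambda-\widehat R_\Lambda|\le\Gamma_n$ has probability at least $1-\delta_n$. On this event,*
$$
0\ \le\ R_{\mathcal D}(\widehat C_n)-R_{\mathcal D}^*\ \le\ \alpha^{-q}(\varepsilon_n+2\Gamma_n)+B .
$$
*In particular, if $\varepsilon_n,\Gamma_n,\delta_n\to0$, then $R_{\mathcal D}(\widehat C_n)$ converges in probability to $R_{\mathcal D}^*$ up to the offset $B$. That is, its distance $Z_n$ from the interval $[R_{\mathcal D}^*,\,R_{\mathcal D}^*+B]$ tends to zero in probability.*

The last sentence of the original proof of LK-4.6 describes the limit as $R_{\mathcal D}^*+B$. This has to be read as an upper bound, since convergence to that exact value can fail (Section 5.2).

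The rate statements LK-4.7 and LK-4.8 can be read off directly. If $R_\Lambda(\widehat C_n)-R_\Lambda^*=O_p(\varphi_n)$, then part 1 gives $Z_n=O_p(\alpha^{-q}\varphi_n)$. If instead $\sup|R_\Lambda-\widehat R_\Lambda|=O_p(\varphi_n)$, then (3), with $\Gamma$ equal to this supremum, gives $Z_n=O_p(\alpha^{-q}(\varepsilon_n+\varphi_n))$.

### 4.3 COMPARISON WITH THE ORIGINAL PROOF

**Labels.** The original proofs establish $b=u$ and $a=b$ independently, once for each kind of margin. For $a=b$, the uniform case uses a contradiction through $\alpha_n$, while the pointwise case compares all competitors directly. Here, the line $\ell_u<\ell_k\le d_k$ that proves $b=u$ also does the work for $a=b$. It remains only to test the single competitor $k=u$, where both ratio conditions imply $d_a\le\ell_u$. The four steps thus become one, without a case distinction.

**Risk.** The original development first proves a population excess-risk bound, then bounds the landscape excess risk of an empirical minimizer, and then composes the two. Here, one infimum in the inequality already used for labels gives (3), and the population bound is the case $\Gamma=0$. Parts 1 and 2 of Theorem 4.4 rest on the same pointwise comparison as in the original, and we claim no new idea for them.

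## 5 EXAMPLES

The following examples are not used in the proofs. They show that neither original label theorem contains the other, and that the constants cannot be improved in general.

Take $J=2$. Identify $z\in[-10,10]^2$ with the diagram $\{(-v_1,v_1),(-v_2,v_2)\}$, where $v=(50,20)+z$. Its landscapes are $\Lambda_j(z)(t)=\max\{0,v_j-|t|\}$, so $\|\Lambda_j(z)-\Lambda_j(z')\|_\infty=|z_j-z_j'|$. Consequently,

$$
\|\Lambda(z)-\Lambda(z')\|=\tfrac12\|z-z'\|_1,\qquad d_B(z,z')=\|z-z'\|_\infty .
$$

In the second identity, matching the points in order gives the upper bound, and (1) gives the lower bound. Throughout this section, $0<\eta<1/4$.

### 5.1 MARGIN CONDITIONS

Let $K=2$, let $S$ consist of the single diagram $z=(0,0)$, and let $M=\Lambda(C)$. Then $\tau_1=\tau_2=0$, and the additive margin condition holds in each row below.

| $c_1$ | $c_2$ | $(d_1,d_2)$ | $(\ell_1,\ell_2)$ |
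|---|---|---|---|
| $(4,2)$ | $(7,0)$ | $(4,\,7)$ | $(3,\,7/2)$ |
| $(4,0)$ | $(5,5)$ | $(4,\,5)$ | $(2,\,5)$ |
| $(1,1)$ | $(2-2\eta,0)$ | $(1,\,2-2\eta)$ | $(1,\,1-\eta)$ |

**Results.** The first row satisfies the uniform conditions with $\alpha_n=3/4$, but fails the pointwise ones because $\ell_2<d_1$. The second row satisfies the pointwise conditions, but fails the uniform ones, which would require $d_2/d_1>2$. In the third row $a\ne b$, although $\ell_b/d_b=1/2$ and the ratio margin is arbitrarily close to the threshold $2$.

The additive threshold is also tight. On the line $z=(w,w)$, both distances equal $|w-w'|$. Put $c_1,c_2$ at $w=-3$ and $w=3-\eta$, and let $\mu_1,\mu_2$ be the landscapes at $w=-2$ and $w=4-\eta$. Then $m_2-m_1=\tau_1+\tau_2-\eta$, and $u=1$ while $a=b=2$.

### 5.2 THE OFFSET

Let $K=1$ and $q=2$, and let $P$ be supported on the four diagrams below. Assumption 2 holds at every center with $\alpha=1/2$.

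| center | mass | $R_\Lambda$ | $R_{\mathcal D}$ |
|---|---|---|---|
| $(0,0)$ | $\eta$ | $1-\eta$ | $1-\eta$ |
| $(1,-1)$ | $\eta$ | $1-\eta$ | $4-7\eta$ |
| $\pm(1,1)$ | $\frac12-\eta$ each | $2-2\eta$ | $2+\eta$ |

**Results.** Here $B=3-3\eta$. The center $(1,-1)$ minimizes $R_\Lambda$ exactly and has diagram-space excess risk $3-6\eta$. Letting $\eta\to0$ shows that the coefficient $\alpha^{-q}-1=3$ cannot be lowered. On the other hand, for fixed $\eta$, each of the four centers has excess risk strictly below $B$. Hence no sequence of centers, empirical minimizers included, has risk converging to $R_{\mathcal D}^*+B$.

## 6 CONCLUSION

Label preservation and risk calibration for landscape k-means are two uses of inequality (2). A negative error term forces the labels to agree, and a small positive one bounds the excess risk. The argument uses only the triangle inequality and the fact that $\Lambda$ does not increase distances. It therefore applies unchanged to any 1-Lipschitz map between metric spaces.

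# Appendix

## A PROOFS

*Proof of Lemma 4.1.* Add the inequalities $g(x)-h(x)\le e(x)$ and $h(y)-g(y)\le e(y)$ to obtain $g(x)-g(y)\le s(x,y)$. The inequality $g(y)\le f(y)$ is a hypothesis. □

*Proof of Theorem 4.2.* We have $\ell_k\le d_k$ by (1), and $|\ell_k-m_k|\le\tau_k$ by the triangle inequality. So Lemma 4.1 applies on $[K]$ with $(f,g,h,e)=(d,\ell,m,\tau)$. The first margin condition says that $s(u,k)<0$ for $k\ne u$. Hence

$$
\ell_u<\ell_k\le d_k\qquad\text{for all }k\ne u,
$$

and in particular $b=u$. If $a\ne u$, the second margin condition at $k=u$, followed by this display at $k=a$, gives the contradiction

$$
d_a\le\max\{\alpha d_u,\ \ell_u\}=\ell_u<d_a. \qquad\square
$$

*Proof of Corollary 4.3.* In both cases the first part of Assumption 1 holds at every $D\in S$. In case 1, the ratio condition reads $d_a<\alpha_nd_k$, so the second part holds with $\alpha=\alpha_n$. In case 2, it reads $d_a<\ell_k$, so the second part holds with $\alpha=0$. □

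*Proof of Theorem 4.4.* By (1), $\ell_b\le\ell_a\le d_a$. Under Assumption 2, also $\alpha d_a\le\alpha d_b\le\ell_b$ on $\mathrm{supp}(P)$. Applying $\rho$ and averaging proves parts 1 and 2.

By part 1, Lemma 4.1 applies on $\mathcal C_K$ with $f=R_{\mathcal D}$, $g=R_\Lambda$ and $e\equiv\Gamma$. Moreover, $s(C,y)\le\varepsilon+2\Gamma$ for every $y$. Taking the infimum over $y$ in (2) gives

$$
R_\Lambda(C)-(\varepsilon+2\Gamma)\ \le\ R_\Lambda^*\ \le\ R_{\mathcal D}^* .
$$

With part 2, this yields $R_{\mathcal D}(C)-R_{\mathcal D}^*\le\alpha^{-q}(R_\Lambda^*+\varepsilon+2\Gamma)-R_\Lambda^*$, which is (3). □

*Proof of Corollary 4.5.* In (3), take $(h,\varepsilon,\Gamma)=(R_\Lambda,\ R_\Lambda(C)-R_\Lambda^*,\ 0)$ for part 1. For part 2, take $C=\widehat C_n$ and $(h,\varepsilon,\Gamma)=(\widehat R_\Lambda,\ \varepsilon_n,\ \Gamma_n)$. The excess risk is nonnegative because $\widehat C_n\in\mathcal C_K$. Thus $\Pr\{Z_n>\alpha^{-q}(\varepsilon_n+2\Gamma_n)\}\le\delta_n$, which gives the convergence. □

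*Proof of the stability bound* (1). An order statistic, such as a maximum or a minimum, is nondecreasing in each argument and commutes with adding a common constant. It therefore changes by at most $r$ when each argument changes by at most $r$.

Take a matching of $D$ and $D'$ of cost $r$, and fix $t$. By this observation, $|\mathrm{tri}_p(t)-\mathrm{tri}_{p'}(t)|\le r$ for each matched pair $(p,p')$. Diagonal points have zero tents, so including them does not alter the landscapes. The same observation, applied to the $j$-th largest value, now gives $|\Lambda_j(D)(t)-\Lambda_j(D')(t)|\le r$. Take the supremum over $t$ and the infimum over matchings, and then average over $j\le J$. □
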